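# Ruling Out Disparity Amplification by Looking at Signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yeom and Tschantz showed that, when the observed labels are accurate, equalized odds prevents a model from amplifying the disparity between two groups while still admitting a perfect model. We give a short proof of their theorem for any finite sets of labels and outputs. Subtract one group's confusion matrix from the other's. Equalized odds ensures that no row of the difference has entries of both signs, so the label disparity is the sum of all the positive entries. The output disparity is the sum of some of the entries, and therefore cannot be larger. We also characterize what this sign condition guarantees, and we include proofs of the companion results for demographic parity and for numerical labels.

## 1 Introduction

A model can pass one statistical test of fairness and fail another, so an auditor needs a reason to choose between the tests. *Demographic parity* asks that two groups receive each output equally often. *Equalized odds* asks the same only among people who share an observed label, and its appeal depends on whether the labels can be trusted.

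Yeom and Tschantz [9] make this dependence precise. They compare a model's output with the *construct*, the attribute that one would ideally predict, and speak of *disparity amplification* when the groups differ more in the output than in the construct. An assumption about the construct, or *worldview*, motivates a test if, under that assumption, the test excludes amplification and admits a perfect model.

Their central theorem [9, Theorem 4] is that the worldview in which the label equals the construct motivates equalized odds. Its companion for demographic parity [9, Theorem 1] is immediate from the definitions. Both extend to numerical constructs [9, Theorems 12 and 13]. We prove all four statements without relying on any outside result.

Our contribution is the proof of the central theorem. The original expands the output disparity as a double sum, applies the triangle inequality, exchanges the sums, and uses the fact that conditional probabilities add to one. We replace this calculation with an observation about signs, which uses only the nonnegativity of those probabilities.

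The scope of this simplification is limited in two ways. The underlying inequality is classical and already has short proofs, so the saving over the best of them is small. For numerical constructs, our proof is shorter than that of Yeom and Tschantz, but it follows a suggestion of Dwork et al. [2] and does not improve on that suggestion.

## 2 Related Work

Constructs and worldviews are due to Friedler et al. [3], and equalized odds to Hardt et al. [4]. Zhao et al. [10, Section 3.2] and Ashurst et al. [1, Proposition 5] also show that equalized odds does not increase disparity. Their statements concern binary labels, whereas ours, like that of Yeom and Tschantz, allows any finite set of labels.

Mathematically, the central theorem is the data processing inequality for total variation distance. The closest argument to ours combines two standard facts, recorded for example by Song et al. [7, Property 1(c,d)]: adjoining the output of a common channel preserves the distance, and discarding a coordinate cannot increase it. Our proof can be read as a reduced form of that argument. It passes through the same intermediate quantity, but it needs neither a summation over the channel for the first fact nor a triangle inequality for the second. The idea that replaces them, that a signed sum is largest on the set of its positive terms, is the one behind the Hahn decomposition and the Neyman–Pearson lemma [6].

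Other proofs introduce an auxiliary object. One can express the probability of each set of outputs as the mean of a $[0,1]$-valued function of the label, and then bound the difference in such means [7, Property 1(a)]. Jakobsen [5, Propositions 8 and 9] constructs a part common to the two distributions and follows it through the channel, in the manner of a coupling proof. Van Rooyen [8, Section 4.1] expresses the distance through a Bayes risk and applies a data processing theorem for risks. By contrast, we work only with the two confusion matrices.

Dwork et al. [2, Theorem 3.3] bound the disparity of a Lipschitz classifier by an earthmover distance. They use linear programming duality, but observe in their Remark 3.1 that a coupling argument also works. Section 7 carries out that argument in the present setting.

## 3 Notation

We write $Y'$ for the construct, $Y$ for the observed label, $\hat Y$ for the model's output, and $Z\in\{0,1\}$ for the group. Both groups have positive probability, and the model may be randomized. Until Section 7, $Y'$ and $\hat Y$ are *categorical*, meaning that they take finitely many values.

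The *gap* of an event $E$ is
$$\Delta(E)=\Pr[E\mid Z{=}0]-\Pr[E\mid Z{=}1].$$
Gaps add over disjoint events.

## 4 Preliminary Definitions

**Definition 1 (Disparity).** The *disparity* of a categorical variable $W$ is the total variation distance between its distributions in the two groups:
$$D(W)=\tfrac12\sum_w|\Delta(W{=}w)|.$$

The gaps $\Delta(W{=}w)$ sum to $1-1=0$, so the positive ones account for half of the sum of absolute values. Thus
$$D(W)=\text{the sum of those gaps }\Delta(W{=}w)\text{ that are positive}.\tag{1}$$

### 4.1 Empirical Tests

**Definition 2 (Demographic Parity).** A model satisfies *demographic parity* if $\hat Y$ is independent of $Z$.

**Definition 3 (Equalized Odds).** A model satisfies *equalized odds* if $\hat Y$ is independent of $Z$ given $Y$.

For categorical variables, put $k(y,\hat y)=\Pr[\hat Y{=}\hat y\mid Y{=}y]$ for each $y$ in the support of $Y$. Equalized odds then says that, for both values of $z$,
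$$\Pr[Y{=}y,\hat Y{=}\hat y\mid Z{=}z]=k(y,\hat y)\Pr[Y{=}y\mid Z{=}z].\tag{2}$$
This form also covers a label that never occurs in group $z$, since both sides are then zero.

**Definition 4 (Predictive Parity).** A model satisfies *predictive parity* if $Y$ is independent of $Z$ given $\hat Y$.

### 4.2 Worldviews

**Worldview 1 (We're All Equal, or WAE).** $Y'$ is independent of $Z$.

**Worldview 2 (What You See Is What You Get, or WYSIWYG).** $Y'=Y$.

## 5 Construct Criteria

The first criterion describes the models that a test should reject, and the second describes models that it should accept.

**Definition 5 (Disparity Amplification).** A model has *disparity amplification* if $D(\hat Y)>D(Y')$.

**Definition 6 (Construct Optimality).** A model is *construct optimal* if $\hat Y=Y'$ with probability one.

## 6 Using Signs to Motivate Empirical Tests

### 6.1 Demographic Parity under WAE

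We begin with the companion result, whose original proof needs no simplification.

**Theorem 1** ([9, Theorem 1]). *Demographic parity rules out disparity amplification. Under WAE, it is satisfied by every construct optimal model.*

*Proof.* Demographic parity gives $D(\hat Y)=0\le D(Y')$. If $\hat Y=Y'$ and $Y'$ is independent of $Z$, then so is $\hat Y$. ∎

### 6.2 Equalized Odds under WYSIWYG

The *gap table* has the entry $\Delta(Y{=}y,\hat Y{=}\hat y)$ in row $y$ and column $\hat y$. Its row totals are the gaps $\Delta(Y{=}y)$, and its column totals are the gaps $\Delta(\hat Y{=}\hat y)$.

**Theorem 2** ([9, Theorem 4]). *Under WYSIWYG, equalized odds rules out disparity amplification and is satisfied by every construct optimal model.*

*Proof.* By (2), every entry in row $y$ is a nonnegative multiple of $\Delta(Y{=}y)$. The rows with positive total therefore contain every positive entry and no negative one. So by (1), $D(Y)$ is the sum of all the positive entries. Again by (1), $D(\hat Y)$ is the sum of some of the entries, namely those in the columns with positive total. Hence $D(\hat Y)\le D(Y)=D(Y')$.

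A construct optimal model has $\hat Y=Y'=Y$. Given $Y$, its output is constant and thus independent of $Z$. ∎

For example, let the groups have base rates $0.7$ and $0.3$, and let the model have true positive rate $3/4$ and false positive rate $1/4$ in both. The gap table is as follows.

| | $\hat Y=0$ | $\hat Y=1$ | Total |
|---|---:|---:|---:|
| $Y=0$ | $-0.3$ | $-0.1$ | $-0.4$ |
| $Y=1$ | $0.1$ | $0.3$ | $0.4$ |
| Total | $-0.2$ | $0.2$ | $0$ |

The positive row collects both positive entries, giving $D(Y)=0.4$. The positive column misses one of them and includes a negative entry, giving $D(\hat Y)=0.2$.

The proof used equalized odds only to exclude *mixed* rows, those with both a positive and a negative entry. The next theorem shows that this is exactly the condition for the guarantee to survive every revision of the output, including revisions that consult the label.

**Theorem 3.** *Under WYSIWYG, the gap table has no mixed row if and only if $D(g(Y,\hat Y))\le D(Y')$ for every function $g$.*

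*Proof.* Let $S$ be the sum of the positive entries. By (1), $D(g(Y,\hat Y))$ is the sum of some of the entries, so it is at most $S$. It equals $S$ when $g$ is the indicator of the positive entries. The stated inequality thus holds for every $g$ exactly when $S\le D(Y)$.

If no row is mixed, then $D(Y)=S$ as before. A mixed row with positive total contributes a negative entry to $D(Y)$, and any other mixed row withholds a positive entry from it. In either case $D(Y)<S$. ∎

The condition is strictly weaker than equalized odds. The joint distributions
$$\begin{pmatrix}0.2&0.1\\0.2&0.5\end{pmatrix}\text{ for }Z=0,\qquad\begin{pmatrix}0.5&0.2\\0.1&0.2\end{pmatrix}\text{ for }Z=1$$
produce the gap table above, although their true positive rates are $5/7$ and $2/3$.

### 6.3 Predictive Parity

Predictive parity exchanges the roles of $Y$ and $\hat Y$, so it excludes mixed columns. Now $D(\hat Y)$ is the sum of all the positive entries, and $D(\hat Y)\ge D(Y)$. This recovers the observation of Yeom and Tschantz that, under WYSIWYG, a model with predictive parity must preserve or amplify the disparity.

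## 7 Extension to Numerical Constructs

Now let $\hat Y$ be binary, and let $Y'$ take values in a separable metric space with metric $d$. This includes categorical and numerical constructs, whether discrete or continuous. A *coupling* is a pair $(U,V)$ in which $U$ is distributed as $Y'$ given $Z=0$ and $V$ as $Y'$ given $Z=1$. The *earthmover distance* between the groups is
$$D_{\mathrm{em}}(Y')=\inf_{(U,V)}\mathbb E[d(U,V)],$$
where the infimum is over all couplings.

**Definition 7 (Disparity Amplification, Stronger).** Let $\ell(y)=\Pr[\hat Y{=}1\mid Y'{=}y]$, and let $\rho$ be the least nonnegative constant such that $|\ell(u)-\ell(v)|\le\rho\,d(u,v)$ for all $u,v$. A model has *disparity amplification* if
$$D(\hat Y)>\rho\,D_{\mathrm{em}}(Y').$$
As in [9], there is no amplification when no finite $\rho$ exists.

The tests and the notion of optimality are unchanged, so only the absence of amplification needs a new proof.

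**Theorem 4** ([9, Theorems 12 and 13]). *Demographic parity rules out disparity amplification in the sense of Definition 7. Under WYSIWYG, so does equalized odds.*

*Proof.* Demographic parity again gives $D(\hat Y)=0$.

For the second claim, assume that $\rho$ is finite. WYSIWYG and equalized odds give $\Pr[\hat Y{=}1\mid Y',Z]=\ell(Y')$, so $\Pr[\hat Y{=}1\mid Z{=}z]=\mathbb E[\ell(Y')\mid Z{=}z]$. Therefore every coupling satisfies
$$D(\hat Y)=\big|\mathbb E[\ell(U)-\ell(V)]\big|\le\mathbb E[\rho\,d(U,V)].$$
If $\rho=0$, this says that $D(\hat Y)=0$. Otherwise, take the infimum over couplings. ∎

Because the bound holds for each coupling, it also holds when the infimum is restricted to couplings with a density, as it is in [9]. The original proof applies Kantorovich duality to the functions $\pm\ell/\rho$. The coupling argument suggested by Dwork et al. [2] needs neither duality nor division by $\rho$, so it also covers the case in which the output is independent of the construct.

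## 8 Conclusion

Under equalized odds, the label alone determines which group is overrepresented in each cell of the confusion matrix. The label disparity therefore collects all of one group's excess, and the output disparity can collect no more. This proves the central theorem of Yeom and Tschantz, and reading the same table by columns shows why predictive parity gives the opposite inequality.
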